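# Quantum Interior Point Methods with Near-Linear Memory: Nearly Tight Bounds for Following a Well-Conditioned Central Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a dense, well-conditioned linear optimization problem with $n$ variables, a short-step interior point method (IPM) halves the barrier parameter in about $n^{2.5}$ operations. A recent almost-exact quantum IPM aims to lower this cost to $n^2$. We determine the cost, up to polylogarithmic factors, for algorithms that read the data from QRAM, have near-linear writable memory, and write, in order, explicit iterates within relative distance $\eta\in[1/n,1]$ of the central path. For problems whose normal equations have polylogarithmic condition number, the cost is $\tilde\Theta(n^{2.5})$ classically and $\tilde\Theta(\min\{n^2/\eta,\ n^{2.5}\})$ quantumly. In this model, quantum IPMs therefore have an unconditional advantage at constant $\eta$, and the advantage disappears when the Newton steps are almost exact. The lower bounds are time–space tradeoffs that exceed the size of the input. The matching upper bound is a quantum IPM that tracks slacks and gradients over dyadic intervals. Our bounds concern following the central path, and do not apply to every method of solving linear optimization problems.

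## 1 Introduction

In this paper, we ask how far quantum computers can reduce the total cost of Interior Point Methods (IPMs) for linear optimization (LO). Let $A\in\mathbb R^{m\times n}$ have rank $m$. We consider the primal problem
$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0,\tag{P}$$
and its dual
$$\max\ b^Ty\quad\text{s.t.}\quad A^Ty+s=c,\ s\ge0.\tag{D}$$
Operations on vectors are entrywise, $e$ is the all-one vector, $S=\operatorname{diag}(s)$, and $\|\cdot\|$ is the Euclidean or spectral norm. When both problems are strictly feasible, the function $-b^Ty/\mu-\sum_i\ln s_i$ has a unique minimizer $(y(\mu),s(\mu))$ for each $\mu>0$. These minimizers form the central path, and they satisfy $As(\mu)^{-1}=b/\mu$. The matrix of the normal equation system on the path is
$$H(\mu)=AS(\mu)^{-2}A^T.$$

Short-step IPMs halve $\mu$ in $O(\sqrt n)$ iterations [30]. Partial updates and fast matrix multiplication make these iterations cheaper, at the price of storing dense matrices [12, 19]. Iterative linear solvers store only a few vectors. If $H(\mu)$ is well conditioned, they halve $\mu$ in $\tilde O(n^{2.5})$ operations. Here and below, a tilde hides factors polylogarithmic in $n$. Memory-efficient IPMs have also been developed for streaming and flow problems [10, 24].

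Quantum IPMs (QIPMs) solve the Newton system with a quantum linear system algorithm and read out the result by tomography [20]. In the dual logarithmic barrier QIPM of Wu et al. [31], classical matrix-vector products still cost $O(n^{2.5})$ per halving. Mohammadisiahroudi et al. [25, 26] proposed to move these products to the quantum computer and to make them almost exact by iterative refinement. They report a total scaling of $n^2$, and they assert that a classical counterpart needs $n^{2.5}$ operations. This assertion rests on the cost of the conjugate gradient method, and no lower bound is given.

Known lower bounds do not decide between $n^2$ and $n^{2.5}$. Redundant Klee–Minty cubes force nearly $\sqrt n$ iterations [13, 28], but they leave open whether work can be shared between iterations. Query lower bounds for LO [5] cannot exceed the input size $n^2$. A single exact matrix-vector product needs $\Omega(n^2)$ quantum queries [11], but this bound does not add up over many products with the same matrix. The time–space tradeoff for linear systems [2, 6] gives $\Omega(n^3/B)$ with memory $B$, which is at most $n^2$ once an iterate fits in memory. Other recent work studies practical runtime bounds for QIPMs [8] and obstacles to iterative refinement [17].

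In this work, we settle the question for algorithms with near-linear memory. The task is to halve $\mu$ while writing, in order, explicit iterates within relative distance $\eta\le1$ of the central path. Section 2 gives the precise model. Our results are as follows.

- With $B$ bits of writable memory, where $n\log_2 n\le B\le c_0n^{1.5}$, a classical algorithm needs $\Omega(n^{3.5}/B)$ queries to the data. A quantum algorithm needs $\Omega(\min\{n^{3.5}/B,\ n^{2.5}/(\eta\sqrt B)\})$ queries. The hard problems have condition number $O((B/n)^2\log^2n)$ along the relevant part of the path.
- Given QRAM, data of logarithmic bit length, and known spectral bounds on $H(\mu)$ with ratio $\kappa$, a QIPM performs the task in $\tilde O(\kappa^{2.5}n^{1.5}\sqrt m/\eta)$ quantum and classical operations with $\tilde O(n)$ memory. Here $\kappa$ and $1/\eta$ are polynomially bounded.

For near-linear $B$ and polylogarithmic $\kappa$, these bounds match. In this model, the classical barrier asserted in [25] holds for every algorithm, and a quantum computer can reach the scaling $n^2$. It cannot do so with almost-exact Newton steps. To our knowledge, these are the first unconditional lower bounds on the total cost of path following that exceed the size of a dense input.

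The paper is organized in the following way. Section 2 defines the model. Section 3 constructs an oscillating central path, and Section 4 attaches a dense matrix to it. Section 5 proves the lower bounds, and Section 6 presents the matching QIPM. Section 7 discusses almost-exact QIPMs, and Section 8 concludes.

## 2 Path Following with Limited Memory

After scaling $b$, we may assume that $\mu$ decreases from $1$ to $1/2$. As in [31], let $\theta=1/(4\sqrt n)$ and $\mu_k=(1-\theta)^k$. Let $K$ be the largest index with $\mu_K\ge1/2$. For a strictly feasible slack vector $s$, the usual proximity measure [30] is
$$\delta(s,\mu)=\min\{\|e-sx/\mu\|:Ax=b\}.$$

**Definition 1.** A vector $s$ is *$\eta$-centered* for $\mu$ if $\|s/s(\mu)-e\|\le\eta$. A vector $y$ is $\eta$-centered if $c-A^Ty$ is.

In the problem $\mathrm{PF}(\eta)$, we are given $(A,b,c)$ and a point $y^0$ with $\delta(c-A^Ty^0,1)\le1/2$. For $k=0,\dots,K$, in this order, the algorithm must write a *report*: either a vector $y$ or a vector $s$ that is $\eta$-centered for $\mu_k$, labelled with $k$. With probability at least $2/3$, all reports must be correct.

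**Definition 2.** An LO problem is *$\kappa$-conditioned* if there is $\gamma>0$ such that $\gamma I\preceq H(\mu)\preceq\kappa\gamma I$ for all $\mu\in[1/2,1]$. Algorithms are given $\gamma$ and $\kappa$.

**Computational model.** The data are held in read-only memory, together with the standard QRAM trees [20]. These trees store partial sums of squared entries of the rows and columns, with the signs at the leaves. A *query* reads one word of this memory, in superposition if the algorithm is quantum.

The algorithm has $B$ bits or qubits of writable memory, which includes any writable QRAM and initially contains $y^0$. Reports go to a write-only tape. The lower bounds count only queries. They allow arbitrary input-independent operations between queries, and arbitrary input-dependent initial memory contents. The upper bounds count all queries, QRAM operations, gates and classical operations. As is customary, they neglect rounding errors in words of polylogarithmic length.

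The following facts are standard, and we include a proof to fix the constants.

**Lemma 1.**

(a) If $\delta=\delta(s,\mu)\le1/2$, then $s$ is $2\delta$-centered and $s(\mu)/2\le s\le2s(\mu)$.

(b) With dots denoting derivatives with respect to $\ln\mu$, the central path satisfies $\|\dot s/s\|^2=\dot y^TH\dot y\le n$.

*Proof.* (a) Let $\xi=s/s(\mu)$ and $a=\|e-\xi^{-1}\|$, and let $x$ attain $\delta$. The vectors $x-\mu/s(\mu)$ and $s-s(\mu)$ are orthogonal, which gives
$$\sum_i(\xi_i-1)^2/\xi_i\le\delta a.$$
The left side is at least $a^2/(1+a)$. Hence $a\le2\delta$, and the left side is at most $2\delta^2\le1/2$. This forces $\xi_i\in[1/2,2]$, and then $\|\xi-e\|^2\le4\delta^2$.

(b) Differentiating $As^{-1}=b/\mu$ shows that $\dot s/s=-S^{-1}A^T\dot y$ is the orthogonal projection of $e$ onto the range of $S^{-1}A^T$. ∎

Suppose that an IPM, as $\mu$ decreases, can evaluate a point with $\delta\le1/2$ for each $\mu$ from the contents of its memory. By Lemma 1(a), it solves $\mathrm{PF}(1)$ with no extra queries. Thus our lower bounds cover short-step, predictor-corrector and higher-order methods that keep their trajectory explicitly and stay in this neighborhood. They place no restriction on the linear solver.

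## 3 An Oscillating Central Path

We first build a small LO problem whose central path visits the same $\sigma$ states many times. Steering the path with repeated inequalities is the idea behind redundant Klee–Minty cubes [13, 28], and repeated folding also appears in [7]. We choose the weights so that all oscillations occur within one halving of $\mu$ and the Hessian stays well conditioned.

Fix the absolute constant $W=2^{38}$. Let $N$ and $\sigma$ be powers of $4$ with $\log_2N\le\sigma\le\sqrt N/4$. Define $d$ by $2^d=\sqrt N/\sigma$, so that $2\le d\le\sigma$. For $0\le j\le d+1$, let
$$\lambda_j=2^{d-j}\lceil2(\sigma+2)/d\rceil,\qquad\Lambda_j=(2d+1-j)\lambda_j,\qquad R_j=W\Lambda_j.$$
Then
$$\Lambda_j-2\Lambda_{j+1}=\lambda_j,\qquad\Lambda_{d+1}\ge\sigma+2,\qquad\Lambda_0=O(\sqrt N).\tag{1}$$
Let $P_0=5\Lambda_1$, and let $P_j=\Lambda_j-\Lambda_{j+1}$ for $1\le j\le d$.

The *oscillator* is the problem of the form (D) with variables $u_0,\dots,u_d$ and $v_0,\dots,v_{\sigma+1}$ that minimizes $\sum_jP_ju_j+\sum_lv_l$ subject to the following inequalities.

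| Level | Inequalities | Copies of each |
|---|---|---|
| $0$ | $u_0+7R_0\ge0$ | $r_0=48\Lambda_1R_0$ |
| $j=1,\dots,d$ | $u_j+R_{j-1}-R_j\pm u_{j-1}\ge0$ | $\lambda_j^2$ |
| $d+1$ | $\alpha_l^\pm:=v_l\pm(u_d-lW)\ge0$ for $0\le l\le\sigma+1$ | $1$ |

There are $O(N)$ inequalities, and the problem is strictly feasible. Every recession direction is nonnegative, so the objective increases along every nonzero one. Hence the central path exists.

**Lemma 2.** For $\mu\in[1/2,1]$, the center of the oscillator has the following properties.

(a) We have $v_l=\mu+\sqrt{\mu^2+(u_d-lW)^2}$. In particular, $\min(\alpha_l^+,\alpha_l^-)\in[1/2,2]$.

(b) For $1\le j\le d$, the smaller slack $\varepsilon_j=u_j+R_{j-1}-R_j-|u_{j-1}|$ at level $j$ lies in $[\lambda_j/(4d),\,2\lambda_j]$.

(c) The slack at level $0$ lies in $[8\mu R_0,\,12\mu R_0]$.

*Proof.* Stationarity in $v_l$ reads $1/\alpha_l^++1/\alpha_l^-=1/\mu$, which gives (a).

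Let $F_j$ be the sum of $\mu/s_i$ over all inequalities at level $j$, counted with multiplicity. Then $F_{d+1}=\sigma+2\le\Lambda_{d+1}$. Stationarity in $u_j$ gives $|F_j-P_j|\le F_{j+1}$. By (1) and downward induction,
$$\lambda_j\le F_j\le\Lambda_j\quad(1\le j\le d),\qquad4\Lambda_1\le F_0\le6\Lambda_1.$$
Now (b) follows from $\mu\lambda_j^2/\varepsilon_j\le F_j\le2\mu\lambda_j^2/\varepsilon_j$ and $\Lambda_j\le2d\lambda_j$. The slack at level $0$ equals $\mu r_0/F_0$, which gives (c). ∎

In the next lemma, the grid $\mu_k$ is defined with any $n$ that is at least the number of inequalities.

**Lemma 3.** There are $2^d$ pairwise disjoint intervals of indices in $\{0,\dots,K\}$, called *sweeps*, with the following property. For each $l\in\{1,\dots,\sigma\}$, each sweep contains an index $k$ such that $\alpha_l^+,\alpha_l^-\le3$ at the $\mu_k$-center of the oscillator.

We say that such an index *selects* $l$.

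*Proof.* We claim that for each $j\le d$ there are values $1=\tau_0>\tau_1>\dots>\tau_{2^j}=1/2$ of $\mu$ at which $u_j$ is alternately at least $R_j$ and at most $-R_j$. For $j=0$, this is Lemma 2(c).

Suppose that the claim holds for $j-1$. At each of the given values, $|u_{j-1}|\ge R_{j-1}$, so feasibility gives $u_j\ge R_j$. Between two consecutive values, $u_{j-1}$ has a zero. At that zero, Lemma 2(b) and (1) give
$$u_j\le2\lambda_j-R_{j-1}+R_j=2\lambda_j-2W\lambda_j-R_j\le-R_j.$$
Inserting these zeros proves the claim.

Take $j=d$, and let the $i$-th sweep consist of the indices $k$ with $\mu_k\in(\tau_i,\tau_{i-1})$. Since $R_d\ge(\sigma+2)W$, some $\mu$ in this interval has $u_d=lW$. There $\alpha_l^\pm=2\mu\le2$.

Let $\mu_k$ be the smallest grid point with $\mu_k\ge\mu$. By Lemma 1(b), every slack changes on $[\mu,\mu_k]$ by a factor of at most $\exp(\sqrt n\,\theta/(1-\theta))\le\exp(1/3)$. So $\alpha_l^\pm\le3$ and $|u_d-lW|\le3/2$ throughout $[\mu,\mu_k]$. In particular, $|u_d|<R_d$ there, and hence $\mu_k<\tau_{i-1}$. ∎

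Let $D$ be the second-difference matrix, defined by $(Dv)_l=v_{l-1}-2v_l+v_{l+1}$ for $1\le l\le\sigma$. Then $\|D\|\le4$. We write $e_l$ for the $l$-th unit vector.

**Lemma 4.** At every center of the oscillator with $\mu\in[1/2,1]$, we have $\|Dv\|\le2W$. At an index that selects $l$, we have $\|Dv-2We_l\|\le8$.

*Proof.* By Lemma 2(a), the sequence $v_0,\dots,v_{\sigma+1}$ is convex and its consecutive differences lie in $[-W,W]$. So $Dv\ge0$, and its entries sum to at most $2W$. If $|u_d-lW|\le3/2$, then
$$(Dv)_l\ge2W-2\sqrt{1+9/4}\ge2W-4.$$
The other entries then sum to at most $4$. ∎

## 4 Hard LO Problems

We now attach a dense matrix to the oscillator, so that each sweep reveals the answers to $N\sigma$ independent counting problems.

Let $0<\eta\le1$ and $q=N/\sigma$. Let $g$ be the least even integer with $g\ge\eta\sqrt q$. Since $\sqrt q$ is even,
$$2\le g\le\min\{\sqrt q,\ \eta\sqrt q+2\}.\tag{2}$$
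The *gap majority* function is defined on the strings in $\{\pm1\}^q$ with sum $\pm g$, and it returns the sign of the sum.

Split each row of a matrix $M\in\{\pm1\}^{N\times N}$ into $\sigma$ blocks of length $q$. Draw all blocks independently and uniformly from the domain of gap majority. Let $\Sigma\in\{\pm1\}^{N\times\sigma}$ be the matrix of answers, with columns $\Sigma_l$. We call $M$ *regular* if $\|M\|\le11\sqrt N$ and $\|\Sigma\|\le11\sqrt N$.

**Lemma 5.** The matrix $M$ is regular with probability at least $1-2\exp(-0.6N)$.

*Proof.* Let $x$ be a block with answer $\varsigma$, and let $a\in\mathbb R^q$. Given $\varsigma$, the block is a uniformly permuted vector, so its entries are negatively associated [18]. Thus, for nonnegative functions of distinct entries that are all increasing or all decreasing, the expected product is at most the product of the expectations.

Split $a$ into its positive and negative parts. The Cauchy–Schwarz inequality and Hoeffding's lemma give
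$$\mathbb E\big[\exp\big(a^T(x-\varsigma ge/q)\big)\,\big|\,\varsigma\big]\le\exp(\|a\|^2).$$
By (2), $|g\,a^Te/q|\le\|a\|$. Averaging over $\varsigma$ gives $\mathbb E\exp(a^Tx)\le\exp(3\|a\|^2/2)$.

By independence of the blocks, fixed unit vectors $f,f'$ satisfy $\Pr[f^TMf'>t]\le\exp(-t^2/6)$. The norm of $M$ is at most twice the maximum of $f^TMf'$ over a $1/4$-net of the unit sphere, and there is such a net with at most $9^N$ points. A union bound with $t=5.5\sqrt N$ bounds the failure probability by $\exp(-0.6N)$. The same argument applies to $\Sigma$, whose entries are independent signs. ∎

Let $E\in\mathbb R^{N\times\sigma}$ have as its $l$-th column the indicator vector of the $l$-th block, divided by $\sqrt q$. Its columns are orthonormal. Set
$$\rho=2^{12},\qquad G=\frac{64}{W\sqrt N}M,\qquad\beta=\frac{128g}{\sqrt q}\ge128\eta.$$
For regular $M$, we have
$$\|G\|\le\frac{704}W,\qquad GE=\frac{\beta}{2W\sqrt N}\Sigma.\tag{3}$$

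The problem $\mathrm{LO}(M)$ is the oscillator with additional variables $p,z\in\mathbb R^N$, which have zero cost. With the abbreviations $w=p-EDv$ and $\zeta=Gp$, its additional inequalities are
$$\rho\pm w_i\ge0,\qquad\rho\pm\zeta_i\ge0,\qquad1\pm(z_i-\zeta_i)\ge0\qquad(1\le i\le N).$$
Each inequality of the first two kinds is repeated $\rho^2$ times.

There are at most $C_0N$ inequalities, for an absolute constant $C_0$. Given $n$, we take $N$ to be the largest power of $4$ with $C_0N\le n$, and we pad with trivial inequalities $1\ge0$ until there are exactly $n$. Then $m=\Theta(n)$, and all data are dyadic numbers with $O(\log n)$ bits.

The vectors $b,c$ and the absolute values of the entries of $A$ do not depend on $M$. Therefore **each word of the read-only memory depends on at most one entry of $M$**.

In the rest of this section, $M$ is regular and $\mu\in[1/2,1]$. Stars denote values at the center of the oscillator alone. The next lemma bounds the effect of the new inequalities on the oscillator.

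**Lemma 6.** The center of $\mathrm{LO}(M)$ exists and satisfies $z=\zeta$ and $\|w\|,\|\zeta\|\le\rho/2$. Let $\xi=s/s^*$, restricted to the inequalities of the oscillator. Then $\|\xi-e\|\le X:=2^{23}+1$, and each $\xi_i$ is bounded below by an absolute positive constant.

*Proof.* Consider the point with $(u,v)=(u^*,v^*)$, $w=0$ and $z=\zeta$. By Lemma 4 and (3), it has $\|\zeta\|\le1408$, so it is strictly feasible. Along a recession direction, $(p,z)$ is determined by $v$. Hence the objective increases along every nonzero recession direction, and the center exists. Stationarity in $z$ gives $z=\zeta$.

Let $\omega(t)=t-1-\ln t$ and $\psi(t)=-\rho^2\ln(1-t^2/\rho^2)$. The gradient of the oscillator's barrier function vanishes at $(u^*,v^*)$. Therefore, on the set where $z=\zeta$, the barrier function of $\mathrm{LO}(M)$ equals a constant plus
$$\sum_i\omega(\xi_i)+\sum_i\psi(w_i)+\sum_i\psi(\zeta_i).\tag{4}$$
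We have $\psi(t)\ge t^2$, and $\psi(t)\le2t^2$ for $|t|\le\rho/2$. At the point above, (4) is at most $2\cdot1408^2\le2^{22}=\rho^2/4$. The same bound then holds at the center, which gives the bounds on $w$ and $\zeta$.

Finally, $\omega(t)\ge(t-1)^2/(2+2|t-1|)$ gives $\|\xi-e\|^2\le2^{23}(1+\|\xi-e\|)$, so $\|\xi-e\|\le X$. The inequality $\omega(t)\ge-1-\ln t$ gives the lower bound on $\xi_i$. ∎

**Lemma 7.** The problem $\mathrm{LO}(M)$ is $O(\sigma^2d^2)$-conditioned, with a value of $\gamma$ that does not depend on $M$.

*Proof.* Let $Q$ be the quadratic form of $H(\mu)$, evaluated at a direction $y'=(u',v',p',z')$. By Lemma 6, replacing the oscillator's slacks by their starred values, and all other slacks by $1$, changes $Q$ by at most an absolute constant factor. So, up to such a factor, $Q$ equals
$$\begin{aligned}&\phi_0(u_0')^2+\sum_{j,\pm}\phi_j^\pm(u_j'\pm u_{j-1}')^2+\sum_{l,\pm}\varphi_l^\pm(v_l'\pm u_d')^2\\&\qquad+\|p'-EDv'\|^2+\|Gp'\|^2+\|z'-Gp'\|^2.\end{aligned}$$
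Each weight is a number of copies divided by a squared starred slack. By Lemma 2, we have $\phi_0=\Theta(1)$, $\phi_j^\pm\le16d^2$ and $\varphi_l^\pm\le4$. In each pair, the larger weight is at least $1/4$.

The upper bounds give $Q=O(d^2+\sigma)\|y'\|^2$. For the reverse direction, choose in each pair the sign with the larger weight. Then
$$|u_j'|\le|u_0'|+\sum_{i=1}^j|u_i'\pm u_{i-1}'|=O(\sqrt{dQ}).$$
Hence $\|u'\|^2=O(d^2Q)$ and $\|v'\|^2=O(\sigma dQ)$. The last three terms of the form then give $\|p'\|^2+\|z'\|^2=O(\sigma dQ)$. Since $d\le\sigma$, the ratio of the two spectral bounds is $O((d^2+\sigma)\sigma d)=O(\sigma^2d^2)$. ∎

**Lemma 8.** Suppose that the index $k$ selects $l$. From any correct report for $\mu_k$, one can compute, without queries, a sign vector that differs from $\Sigma_l$ in at most $N/400$ entries.

*Proof.* We first show that $Dv$ is still close to $2We_l$ at the center of $\mathrm{LO}(M)$. For $i\le l$, let $\alpha_i=\alpha_i^-$ and $\chi_i=1$. For $i>l$, let $\alpha_i=\alpha_i^+$ and $\chi_i=-1$. Then
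$$v-v^*=(\alpha-\alpha^*)+(u_d-u_d^*)\chi.$$
For $i\ne l$, the slack $\alpha_i^*$ is the smaller one of its pair, so it is at most $2$. Both starred slacks of the pair $l$ are at most $3$. Since $u_d-lW=(\alpha_l^+-\alpha_l^-)/2$, Lemma 6 gives $\|\alpha-\alpha^*\|\le3X$ and $|u_d-u_d^*|\le3X$. Also $\|D\chi\|\le3$. Together with Lemma 4, this yields
$$\|Dv-2We_l\|\le8+12X+9X<2^{28}.$$
By (3) and the choice of $W$,
$$\Big\|GEDv-\frac{\beta\Sigma_l}{\sqrt N}\Big\|\le\frac{11\cdot2^{28}}{2W}\,\beta\le\frac\beta{100}.$$

Next, stationarity in $p$ reads $\psi'(w)+G^T\psi'(\zeta)=0$. For $|t|\le\rho/2$, we have $2|t|\le|\psi'(t)|\le3|t|$. Therefore
$$\|Gw\|\le\tfrac32\|G\|^2\|\zeta\|\le\|\zeta\|/200.$$
Since $\zeta=GEDv+Gw$, we obtain $\|\zeta\|\le2\beta$, and then $\|\zeta-\beta\Sigma_l/\sqrt N\|\le\beta/50$.

It remains to estimate $\zeta$ from the report. If the report is a slack vector, average the $\rho^2$ reported copies of $\rho+\zeta_i$ and subtract $\rho$. The true slacks are at most $2\rho$, so the resulting vector $\tilde\zeta$ satisfies $\|\tilde\zeta-\zeta\|\le2\eta$. If the report is a vector $(\tilde u,\tilde v,\tilde p,\tilde z)$, the same estimate gives $\|G\tilde p-\zeta\|\le2\eta$, and the inequalities containing $z$ give $\|\tilde z-G\tilde p\|\le\eta$. In this case we take $\tilde\zeta=\tilde z$.

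In both cases,
$$\|\tilde\zeta-\beta\Sigma_l/\sqrt N\|\le3\eta+\beta/50\le\beta/20.$$
Each entry of $\tilde\zeta$ with a wrong sign contributes at least $\beta^2/N$ to the squared distance. So there are at most $N/400$ such entries. ∎

## 5 Lower Bounds for Classical and Quantum IPMs

**Theorem 1.** There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $n$. Let $n\log_2n\le B\le c_0n^{1.5}$ and $0<\eta\le1$. There is a family of $O((B/n)^2\log^2n)$-conditioned LO problems, with $m=\Theta(n)$ and $O(\log n)$-bit entries, on which every algorithm for $\mathrm{PF}(\eta)$ with memory $B$ makes
$$\Omega\Big(\frac{n^{3.5}}B\Big)\ \text{ queries if it is classical,}$$
$$\Omega\Big(\min\Big\{\frac{n^{3.5}}B,\ \frac{n^{2.5}}{\eta\sqrt B}\Big\}\Big)\ \text{ queries if it is quantum.}$$

We use the segment method of Borodin and Cook [9], in the quantum form developed in [3, 21]. It relies on two direct product theorems. Let $f$ be a Boolean function, possibly partial.

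- **Drucker [14, Theorem 1.2].** For $0<t<1/4$, a randomized algorithm with at most $t^3kR(f)/11$ queries computes $k$ copies of $f$ with worst-case success probability less than $(1/2+t)^k$. Here $R(f)$ is the randomized query complexity with error $1/3$. The extension to partial functions is noted in [14, Section 1.2].
- **Lee and Roland [22, Theorem 1.1].** For $2/3\le t\le1$, computing $k$ copies of $f$ with worst-case success probability $t^{k/2}$ requires at least $k\ln(3t/2)\,Q(f)/8000$ quantum queries. Here $Q(f)$ is the quantum query complexity with error $1/4$.

Let $\mathcal C$ denote the classical or quantum complexity of gap majority, as appropriate. In the quantum case, $\mathcal C=\Omega(q/g)$ by Nayak and Wu [29].

In the classical case, $\mathcal C=\Omega(q)$. To see this, take the uniform distributions on the strings with sum $g$ and with sum $-g$. The answers to new queries are samples without replacement. During the first $q/8$ queries, the two conditional probabilities of the answer $+1$ lie in $[1/4,3/4]$ and differ by at most $2/\sqrt q$. Each query therefore adds $O(1/q)$ to the relative entropy, and Pinsker's inequality gives the claim.

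A random permutation and a random sign turn any fixed block into a uniform one, so the direct product theorems also hold on average over $M$. Take $t=1/5$ in the first theorem and $t=3/4$ in the second. We obtain an absolute constant $c_1>0$ such that every algorithm with at most $c_1N\sigma\mathcal C$ queries to $M$ satisfies
$$\Pr[\text{the output equals }\Sigma]\le2^{-N\sigma/5}.\tag{5}$$

#### Proof of Theorem 1

Let $\sigma$ be the least power of $4$ with $N\sigma\ge10B$. Then $\sigma=\Theta(B/n)$, and $\log_2N\le\sigma\le\sqrt N/4$ if $c_0$ is small enough. The family consists of the problems $\mathrm{LO}(M)$ with $M$ regular, each with a rounded copy of $y(1)$ as its starting point. Lemma 7 gives the condition number.

Let $T_0=\lfloor c_1N\sigma\mathcal C/2\rfloor$. Suppose that an algorithm solves $\mathrm{PF}(\eta)$ on this family with at most $2^dT_0$ queries. Cut its computation into $2^d$ consecutive segments, each with at most $T_0$ queries.

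Run the algorithm on a random $M$. By Lemma 5, with probability at least $1/2$, the matrix is regular and all reports are correct. The reports are written in order, so each of the $2^d-1$ cuts interrupts at most one of the $2^d$ sweeps. Hence some segment writes all reports of some sweep.

The sweeps and their selecting indices do not depend on $M$. By Lemmas 3 and 8, the output of that segment determines $\Sigma$ except for at most $N\sigma/400$ entries.

Now consider the following algorithm for computing $\Sigma$.

1. Choose one of the $2^d$ segments uniformly at random.
2. Run only this segment, starting with maximally mixed memory. In the classical case, start with a uniformly random string.
3. Decode the first complete sweep in its output, if there is one.
4. Flip a uniformly random set of at most $N\sigma/400$ entries, and return the result.

Every density matrix on $B$ qubits is dominated by $2^B$ times the maximally mixed state. Thus, for each $M$, replacing the true memory state in step 2 reduces the probability of any output event by a factor of at most $2^B$ [1]. In step 4, the entropy bound for binomial sums shows that there are at most $2^{0.03N\sigma}$ sets. The success probability is therefore at least
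$$2^{-1-d-B-0.03N\sigma}\ge2^{-1-d-0.13N\sigma}>2^{-N\sigma/5}.$$
Each word of the input depends on at most one entry of $M$, so the segment can be simulated with $2T_0$ queries to $M$. This contradicts (5).

The number of queries thus exceeds $2^dT_0=\Omega(N^{1.5}\mathcal C)$. We have $q=\Theta(n^2/B)$, and (2) gives $q/g=\Omega(\min\{q,\sqrt q/\eta\})$. Substituting the two bounds on $\mathcal C$ proves the theorem. ∎

## 6 A Matching QIPM

A quantum matrix-vector product with constant relative error costs $\tilde O(n^{1.5})$. However, the barrier gradient $As^{-1}$ can have local norm $\sqrt n$, and we need it with local error $O(\eta)$. Recomputing it in every iteration would therefore give no speedup, while adding up inexact increments would accumulate errors.

We instead compute increments over dyadic intervals of iterations. Each estimate is then a sum of logarithmically many terms, and long increments are rarely needed. The indexing is that of Fenwick [15]. Treating fast-moving coordinates exactly is a form of partial updating [19], and dyadic schedules are also used in robust IPMs [23].

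Throughout this section, $\kappa$ and $1/\eta$ are polynomially bounded in $n$. The phrase "with high probability" means with failure probability $n^{-C}$, for any desired constant $C$.

### 6.1 Quantum Subroutine

The following lemma is essentially known [4, 11]. We include a short proof, based on the refinement approach to tomography [11, 27], to make the memory bound explicit.

**Lemma 9.** Let $\bar s>0$ and $x$ be classical vectors. Let $C$ be $A\bar S^{-1}$ or its transpose, and let $n^{-O(1)}\le\epsilon\le1$. With high probability, one can compute $Cx$ with error at most $\epsilon\|C\|_F\|x\|$, using $\tilde O(n/\epsilon)$ operations and $\tilde O(n)$ memory.

*Proof.* In $\tilde O(n)$ operations, build QRAM trees for $x$ and for the column norms of $A\bar S^{-1}$. Together with the column trees of $A$, they give a block-encoding of $C/\|C\|_F$ [16, Lemma 50]. We obtain a circuit of polylogarithmic cost whose output has the component $f=Cx/(\|C\|_F\|x\|)$ on a flagged subspace.

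Suppose that we know $\tilde f$ with $\|f-\tilde f\|\le\lambda\le1$. Initially, $\tilde f=0$ and $\lambda=1$. A linear combination of unitaries prepares the flagged component $(f-\tilde f)/3$. Uniform singular value amplification [16, Theorem 30], with $\tilde O(1/\lambda)$ calls, turns it into a real vector $r$ within distance $1/8$ of $(f-\tilde f)/(2\lambda)$.

Let $n'\le n$ be the dimension of $r$. Interfere this state with the uniform state, using one control qubit, and measure. The flagged outcome $(\pm,i)$ has probability $(n'^{-1/2}\pm r_i)^2/4$. Assign to this outcome the vector $\pm\sqrt{n'}e_i$, and assign zero to unflagged outcomes. This random vector has mean $r$ and norm at most $\sqrt n$.

By the vector Hoeffding inequality, the mean $\tilde r$ of $O(n\log n)$ samples is within $1/8$ of $r$ with high probability. Then $\tilde f+2\lambda\tilde r$ has error at most $\lambda/2$. We repeat until $\lambda\le\epsilon$. The costs form a geometric series, and only a constant number of vectors is stored. ∎

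### 6.2 Proposed Dyadic QIPM

Suppose that strictly feasible points $y_0,\dots,y_J$, with slacks $s_j$ and $J\le n^{O(1)}$, are revealed one at a time, possibly adaptively. Assume that
$$\|AS_j^{-1}\|\le\sqrt2,\qquad\|y_j-y_{j-1}\|\le1,\qquad\|\ln(s_j/s_{j-1})\|\le1.\tag{6}$$
For $j\ge1$, let $\Delta_j$ be the largest power of $2$ that divides $j$, and let $j^-=j-\Delta_j$. Put $\ell=\lceil\log_2(J+1)\rceil$. The chain $j,j^-,(j^-)^-,\dots$ reaches $0$ in at most $\ell$ steps. For a target error $\epsilon$ with $n^{-O(1)}\le\epsilon\le1/10$, let $\epsilon_1=\epsilon/(30\ell)$.

> **Algorithm 1: Dyadic Gradient Tracking**
>
> Compute $\bar s_0=\tilde s_0=s_0$ and $\tilde\nabla_0=As_0^{-1}$ exactly. When $y_j$ arrives:
>
> 1. Set $\bar s_j\leftarrow\tilde s_{j-1}$.
> 2. Use Lemma 9 to compute $f\approx\bar S_j^{-1}A^T(y_j-y_{j^-})$ with absolute error $\epsilon_1$. Set $\tilde s_j\leftarrow\tilde s_{j^-}-\bar s_jf$.
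> 3. For each $i$ with $\bar s_{j^-,i}>\exp(1/\ell)\,\bar s_{j,i}$, overwrite $\tilde s_{j,i}$ with the exact value $s_{j,i}$.
> 4. Write $e-\tilde s_j/\tilde s_{j^-}=x'+x''$, where $x'$ contains the entries below $-1$ and $x''$ contains the others. Compute $A\tilde S_j^{-1}x'$ exactly, and use Lemma 9 to compute $A\tilde S_j^{-1}x''$ with absolute error $\epsilon_1$. Add both to $\tilde\nabla_{j^-}$ to obtain $\tilde\nabla_j$.
> 5. Keep only the data whose indices lie on the chain of $j$.

**Lemma 10.** Under (6), with high probability, Algorithm 1 gives $\|\tilde\nabla_j-As_j^{-1}\|\le\epsilon$ for all $j$. It uses $\tilde O(mn+Jn\sqrt m/\epsilon)$ operations and $\tilde O(n)$ memory.

*Proof.* The index $j^-$ lies on the chain of $j-1$, so the required data are available. Only $O(\ell)$ vectors are stored.

*Accuracy.* Let $\mathrm{err}_j=\|(\tilde s_j-s_j)/\bar s_j\|$. Steps 2 and 3 give
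$$\mathrm{err}_j\le\exp(1/\ell)\,\mathrm{err}_{j^-}+\epsilon_1.$$
Hence $\mathrm{err}_j\le3\ell\epsilon_1=\epsilon/10$. We claim that
$$\|\tilde s_j/s_j-e\|\le0.3\epsilon.\tag{7}$$
Indeed, (7) for $j-1$ and (6) give $0<\bar s_j\le3s_j$, and the bound on $\mathrm{err}_j$ then gives (7) for $j$.

Step 4 approximates $A(\tilde s_j^{-1}-\tilde s_{j^-}^{-1})$ with error $\epsilon_1$. Summing along the chain and using (7), we get
$$\|\tilde\nabla_j-As_j^{-1}\|\le\ell\epsilon_1+\sqrt2\,\|s_j/\tilde s_j-e\|\le\epsilon.$$

*Cost.* By (6) and (7), $\|\ln(\tilde s_j/\tilde s_{j-1})\|\le2$. So both $\ln(\bar s_j/\bar s_{j^-})$ and $\ln(\tilde s_j/\tilde s_{j^-})$ have Euclidean norm at most $2\Delta_j$ and $\ell_1$-norm at most $2\sqrt n\Delta_j$. Consequently, steps 3 and 4 treat $O(\ell\sqrt n\Delta_j)$ columns exactly, at a cost of $O(m)$ each.

For $0<t\le2$, we have $|1-t|\le2|\ln t|$, so $\|x''\|\le4\Delta_j$. Also $\|y_j-y_{j^-}\|\le\Delta_j$, and both scaled matrices have Frobenius norm $O(\sqrt m)$. Each call to Lemma 9 therefore costs $\tilde O(n\sqrt m\,\Delta_j/\epsilon)$. The total cost follows from $m\le n$ and $\sum_j\Delta_j\le J\ell$. ∎

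To follow the path, divide $A$ and $b$ by $\sqrt{\kappa\gamma}$, and scale $y$ so that the slacks are unchanged. Then $\kappa^{-1}I\preceq H(\mu)\preceq I$. Refine the grid by dividing each interval $[\mu_{k+1},\mu_k]$ into $\lceil3\sqrt\kappa\rceil$ parts of equal ratio.

> **Algorithm 2: Dyadic QIPM**
>
> 1. Starting from $y^0$, take classical full Newton steps for $\mu=1$ until $\delta\le1/(16\sqrt\kappa)$.
> 2. Initialize Algorithm 1 at the current point, with $\epsilon=\eta/(32\kappa)$.
> 3. For each $\mu$ on the refined grid, in decreasing order:
>    - Repeat $\lceil4\kappa\ln(4/\eta)\rceil$ times: set $y\leftarrow y-\frac12(\tilde\nabla-b/\mu)$, and update $\tilde\nabla$ by Algorithm 1.
>    - If $\mu$ is one of the $\mu_k$, report $y$.

### 6.3 Total Complexity

**Theorem 2.** Let the LO problem be $\kappa$-conditioned, and let its data and starting point consist of $O(\log n)$-bit fixed-point numbers. Let $\eta\le1$, with $\kappa,1/\eta\le n^{O(1)}$. Then Algorithm 2 solves $\mathrm{PF}(\eta)$ with strictly feasible reports, using
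$$\tilde O\big(\kappa^{2.5}n^{1.5}\sqrt m/\eta\big)$$
quantum and classical operations and $\tilde O(n)$ memory. With exact gradients in place of Algorithm 1, it is a classical algorithm that uses $\tilde O(\kappa^{1.5}mn^{1.5})$ operations and $\tilde O(n)$ memory.

*Proof.* A full Newton step from a point with $\delta\le1/2$ is strictly feasible and reduces $\delta$ to at most $\delta^2$ [30, Theorem II.21]. By Lemma 1(a), the systems in step 1 have condition number at most $16\kappa$. The conjugate gradient method thus completes step 1 in $\tilde O(\sqrt\kappa\,mn)$ operations. Afterwards, $\|y-y(1)\|\le2\delta\sqrt\kappa\le1/8$.

By Lemma 1(b), consecutive centers on the refined grid are at distance at most $1/8$. In the ball of radius $1/4$ around $y(\mu)$, we have $\|s/s(\mu)-e\|\le1/4$. So this ball is strictly feasible, and the barrier Hessian on it lies between $I/(2\kappa)$ and $2I$. A step from a point in the ball satisfies
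$$\|y^+-y(\mu)\|\le\Big(1-\frac1{4\kappa}\Big)\|y-y(\mu)\|+\frac\epsilon2.$$
The fixed point of this recursion is $2\kappa\epsilon=\eta/16$. Hence the iterates stay in the ball, and the inner loop ends within distance $\eta/8$ of $y(\mu)$. That point is $\eta$-centered, and it lies in the ball for the next value of $\mu$.

Any two consecutive iterates lie in a common ball, which gives (6). Thus the hypotheses of Lemma 10 and the accuracy of the gradients hold together, by induction. The number of steps is $J=\tilde O(\kappa^{1.5}\sqrt n)$, and Lemma 10 gives the quantum bound. An exact gradient costs $O(mn)$, which gives the classical bound. ∎

Theorems 1 and 2 together give our main result.

**Corollary 1.** Fix a sufficiently large constant $a$. Let $B=n\log^an$, $\kappa=\log^{2a+3}n$ and $1/n\le\eta\le1$. On $\kappa$-conditioned problems with $O(\log n)$-bit data, the worst-case cost of $\mathrm{PF}(\eta)$ with memory $B$ is
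$$\tilde\Theta(n^{2.5})\ \text{ classically,}\qquad\tilde\Theta\big(\min\{n^2/\eta,\ n^{2.5}\}\big)\ \text{ quantumly.}$$
This holds whether the cost counts only queries or all operations.

Table 1 lists the resulting regimes.

**Table 1.** Total cost of halving $\mu$ in the setting of Corollary 1.

| Distance to the central path | Classical | Quantum |
|---|---|---|
| $\eta=\Theta(1)$ | $\tilde\Theta(n^{2.5})$ | $\tilde\Theta(n^2)$ |
| $n^{-1/2}\le\eta\le1$ | $\tilde\Theta(n^{2.5})$ | $\tilde\Theta(n^2/\eta)$ |
| $n^{-1}\le\eta\le n^{-1/2}$ | $\tilde\Theta(n^{2.5})$ | $\tilde\Theta(n^{2.5})$ |

## 7 Implications for Almost-Exact QIPMs

The framework of [25] calls a high-precision Newton solver in every iteration. We now show that, with near-linear memory, the cost of such a solver cannot be amortized along the path.

**Corollary 2.** Consider a quantum routine that receives $(y,\mu)$ with $\delta(c-A^Ty,\mu)\le1/2$. Suppose that, with probability at least $1-1/n$, it returns an approximation $\Delta\tilde y$ of the Newton direction $\Delta y$ with
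$$\|S^{-1}A^T(\Delta\tilde y-\Delta y)\|\le1/n.$$
Suppose also that it uses $\tilde O(n)$ memory, which it may keep between calls. Then, on some problem with polylogarithmic $\kappa$, a sequence of $\tilde O(\sqrt n)$ calls makes $\tilde\Omega(n^{2.5})$ queries in the worst case.

*Proof.* Such a step is strictly feasible and gives $\delta^+\le\delta^2+1.5/n$; see the proof of [31, Theorem 3.1]. So $O(\log\log n)$ calls reduce $\delta$ to at most $n^{-1/2}/2$. By Lemma 1(a), the resulting point is $n^{-1/2}$-centered.

After $\mu$ is multiplied by $1-\theta$, the proximity is at most $(\delta+\theta\sqrt n)/(1-\theta)\le1/2$. Therefore $O(\sqrt n\log\log n)$ calls solve $\mathrm{PF}(n^{-1/2})$ with no other queries, and Theorem 1 applies. ∎

The bounds of [25, 26] are expressed in terms of the condition number of $A$ or of the initial augmented system. Both can be made polylogarithmic on our problems. By Lemma 6, each slack at $\mu=1$ is known up to a constant factor, independently of $M$. Dividing each inequality by a power of $2$ of that size leaves $H(\mu)$ and the lower bounds unchanged. It makes $S(1)$ comparable to $I$, and $AA^T$ comparable to $H(1)$.

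The complexity in [25] contains the input length $L\ge mn$ as a factor, and our results do not contradict it in that form. The companion paper [26] states the complexity with $\log(1/\epsilon)$ in place of $L$. At inverse-polynomial precision, the method stores $\tilde O(n)$ bits, and this form amounts to $\tilde O(n^2)$ operations per halving. Corollary 2 shows that almost-exact Newton steps cannot be implemented within that budget. Theorem 2 meets the budget on well-conditioned problems by keeping the accuracy coarse.

## 8 Conclusions

We determined, up to polylogarithmic factors, the cost of halving the barrier parameter along a well-conditioned central path with near-linear memory. Classical algorithms need $n^{2.5}$ operations. Quantum algorithms with QRAM need only $n^2$ operations in a neighborhood of constant radius. Their advantage shrinks in proportion to the radius, and it vanishes at radius $n^{-1/2}$.

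The lower bounds depend on the memory limit and on explicit iterates being produced in order near the path. They do not cover wide-neighborhood methods, methods that keep their iterates only implicitly, or methods that leave the path. The constants are large and have not been optimized.

Several questions remain open. We treat one halving of $\mu$, and we do not show that the lower bound multiplies by $\log(1/\epsilon)$ over a longer stretch of the path. We also do not know whether Theorem 1 is tight when $B$ is polynomially larger than $n$, or how far the dependence on $\kappa$ in Theorem 2 can be reduced.

## References

1. S. Aaronson. Limitations of quantum advice and one-way communication. *Theory of Computing* 1, 2005.
2. K. Abrahamson. Time-space tradeoffs for algebraic problems on general sequential machines. *J. Comput. Syst. Sci.* 43, 1991.
3. A. Ambainis, R. Špalek, R. de Wolf. A new quantum lower bound method, with applications to direct product theorems and time-space tradeoffs. *Algorithmica* 55, 2009.
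4. J. van Apeldoorn, A. Cornelissen, A. Gilyén, G. Nannicini. Quantum tomography using state-preparation unitaries. *SODA*, 2023.
5. S. Apers, S. Gribling. Quantum speedups for linear programming via interior point methods. arXiv:2311.03215.
6. P. Beame, N. Kornerup, M. Whitmeyer. Quantum time-space tradeoffs for matrix problems. arXiv:2401.05321.
7. A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 2001.
8. L. Binkowski. Practical lower bounds for hybrid quantum interior point methods in linear programming. arXiv:2604.24362.
9. A. Borodin, S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.* 11, 1982.
10. J. van den Brand, Z. Song, A. Weng. Computing flows in subquadratic space. arXiv:2605.09547.
11. Y. Chen, A. Gilyén, R. de Wolf. A quantum speed-up for approximating the top eigenvectors of a matrix. arXiv:2405.14765.
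12. M. B. Cohen, Y. T. Lee, Z. Song. Solving linear programs in the current matrix multiplication time. *J. ACM* 68, 2021.
13. A. Deza, E. Nematollahi, T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Math. Program.* 113, 2008.
14. A. Drucker. Improved direct product theorems for randomized query complexity. *Comput. Complexity* 21, 2012. arXiv:1005.0644.
15. P. M. Fenwick. A new data structure for cumulative frequency tables. *Software: Practice and Experience* 24, 1994.
16. A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. arXiv:1806.01838.
17. H. Graven, G. Nannicini. Solution size growth as an obstacle to iterative refinement for linear optimization. arXiv:2611.11419.
18. K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Ann. Statist.* 11, 1983.
19. N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica* 4, 1984.
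20. I. Kerenidis, A. Prakash. A quantum interior point method for LPs and SDPs. *ACM Trans. Quantum Comput.* 1, 2020.
21. H. Klauck, R. Špalek, R. de Wolf. Quantum and classical strong direct product theorems and optimal time-space tradeoffs. *SIAM J. Comput.* 36, 2007.
22. T. Lee, J. Roland. A strong direct product theorem for quantum query complexity. arXiv:1104.4468.
23. Y. T. Lee, S. S. Vempala. Tutorial on the robust interior point method. arXiv:2108.04734.
24. S. C. Liu, Z. Song, H. Zhang, L. Zhang, T. Zhou. Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. arXiv:2009.06106.
25. M. Mohammadisiahroudi, Z. Wu, P. Sampourmahani, A. Harkness, T. Terlaky. Quantum interior point methods: A review of developments and an optimally scaling framework. arXiv:2512.06224.
26. M. Mohammadisiahroudi, Z. Wu, P. Sampourmahani, J.-K. You, T. Terlaky. Optimal scaling quantum interior point method for linear optimization. arXiv:2512.04510.
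27. M. Mohammadisiahroudi, B. Augustino, R. Fakhimi, G. Nannicini, T. Terlaky. Exponentially more precise tomography for quantum linear system solutions via iterative refinement. Technical Report 23T-007, Lehigh University, 2023.
28. M. Mut, T. Terlaky. A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes. Technical report, Lehigh University, 2014.
29. A. Nayak, F. Wu. The quantum query complexity of approximating the median and related statistics. *STOC*, 1999.
30. C. Roos, T. Terlaky, J.-P. Vial. *Interior Point Methods for Linear Optimization*. Springer, 2005.
31. Z. Wu, P. Sampourmahani, M. Mohammadisiahroudi, T. Terlaky. A quantum dual logarithmic barrier method for linear optimization. arXiv:2412.15977.
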